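# The First-Order Memory–Delay Tradeoff for Sparse Changes of Arbitrary Shape in Gaussian Linear Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how limited memory slows the detection of a sparse change in a linear regression model. The explanatory vectors are independent standard Gaussian vectors in dimension $p$. The change has at most $s=p^{\kappa+o(1)}$ nonzero entries, $\kappa<1$, and its energy lies in a fixed range. The observer keeps $p^{\nu+o(1)}$ bits between samples, where $\nu>1$ and $\nu\ne1+\kappa$, and the logarithm of the false alarm level is of order $s\log(p/s)$. In both the non-Bayesian and the Bayesian setting, we determine the optimal delay to first order for every configuration of the magnitudes of the change, in the worst case over their positions. One algorithm, which does not know the magnitudes, attains this delay for all configurations simultaneously. The matching lower bound allows unlimited computation and uses no complexity assumption. We also find exactly when the explanatory variables improve the minimax delay. At intermediate memory, this threshold is set by a change with exponentially decaying magnitudes, and not by one with equal magnitudes.**

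***Index Terms*—Change-point detection; memory constraints; sparse linear regression; sequential analysis.**

## I. Introduction

Linear regression models are used to monitor control systems, economic indicators and biomedical signals. A fault or a structural break often alters only a few coefficients, and an alarm should follow quickly. When the number $p$ of explanatory variables is large, the observer may be unable to store or reprocess the data.

Geng, Zhang, Huie and Lai [1] formulated this task as quickest detection of an unknown $s$-sparse change, in Lorden's setting [2] and in the Bayesian setting. Because the generalized likelihood ratio is expensive, they proposed the parallel-sum algorithm, which examines each explanatory variable separately. For uncorrelated variables, their non-Bayesian delay bound is $2s$ times the classical lower bound. They attribute the loss of optimality to the mismatch between componentwise statistics and the true likelihood. This raises a basic question: must every economical procedure lose something, and if so, how much? Their formulation asks for an answer for each post-change vector, whose entries may have very different sizes.

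We answer this question with memory as the measure of economy. We assume independent standard Gaussian explanatory vectors, changes with energy in a fixed range, and a logarithmic false alarm level of order $s\log(p/s)$. The memory must exceed $p$ by a polynomial factor. Write it as $s^2(p/s)^{\beta+o(1)}$ bits, with $\beta$ clipped to $[0,1]$. The precise conditions are in Section II, and the results are as follows.

- The optimal first-order delay is an explicit function of $\beta$ and of the magnitudes of the change. A single algorithm attains it for all magnitudes (Theorems III.1 and III.4).
- When $\beta=0$, an algorithm with $O(p)$ operations per sample comes within any fixed factor above one of this optimum.
- For changes of energy $\theta$, the explanatory variables improve the minimax delay exactly when the false alarm level exceeds a closed-form threshold. For $0<\beta<1$, equal magnitudes are not least favorable (Corollary III.3).

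The formula has a simple meaning. A coordinate is first *listed*, once its componentwise statistic places it among the columns that the observer can afford to store. It is later *found* by a joint search over the stored columns, and its cancellation speeds up the listing of smaller coordinates. The main difficulty is to prove that nothing else can be retained. In particular, we show that the interaction between listed and unlisted coordinates is lost.

Our work is related to several lines of research on change detection. Information bounds for fixed models appear in [3], [4], and detection with predictable estimates in [5]. For high-dimensional mean changes, [6] finds sharp delays without a memory limit, and [7], [8] give procedures with small storage. Offline minimax rates for regression appear in [9]. These works do not give a converse in terms of memory.

Memory lower bounds are known for sparse regression with less memory than the dimension [10], for parities [11], for high-precision regression [12], [13], and for several testing problems [14]–[16]. They concern orders of magnitude, whereas the effect studied here lies in the leading constant. For sparse recovery with equal magnitudes and unlimited memory, see [17], [18].

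We borrow the following ideas. The use of posterior replicas and their total correlation to bound the information in a message appears in [13]. Sectioned priors and successive cancellation come from sparse superposition codes [19]. Conditioning a moment calculation on the true support follows the all-or-nothing literature [17], and screening by correlations goes back at least to [20].

Section II gives the model, and Section III presents the delay formula, the algorithm and the main results. Section IV evaluates the formula on examples, and Section V concludes. Proofs are in the appendices.

## II. Model

As in [1], the known pre-change regression is subtracted from the response. The observer receives pairs $(\mathbf x_n,y_n)$ with

$$
y_n=\begin{cases}\epsilon_n,& n<t,\\ \mathbf a^T\mathbf x_n+\epsilon_n,& n\ge t,\end{cases}\tag{1}
$$

where the $\mathbf x_n\sim\mathcal N(\mathbf 0,\mathbf I_p)$ and $\epsilon_n\sim\mathcal N(0,1)$ are all independent. The general model of [1] has a deterministic design. We take a random one because a design known in advance need not be stored. For fixed $0<\theta_0\le\theta_1$, the unknown change lies in

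$$
\mathcal A=\{\mathbf a:\ \|\mathbf a\|_0\le s,\ \theta_0\le\|\mathbf a\|^2\le\theta_1\}.
$$

We write $\mathbf a'\sim\mathbf a$ if $\mathbf a'$ is obtained by permuting the coordinates of $\mathbf a$.

An *$m$-bit procedure* has a state $M_n\in\{0,1\}^m$. This state is an arbitrary, possibly randomized, measurable function of $(n,M_{n-1},\mathbf x_n,y_n)$. The stopping time $\tau$ is the first time the state enters an alarm set. Computation is not restricted.

In the non-Bayesian formulation, $t$ is fixed and unknown. With $\mathcal F_{t-1}$ denoting the history before $t$, the delay and the constraint are

$$
\mathrm{WADD}(\tau;\mathbf a)=\sup_{t\ge1}\operatorname{esssup}\mathbb E_t^{\mathbf a}[(\tau-t+1)^+\mid\mathcal F_{t-1}],\qquad \mathbb E_\infty[\tau]\ge\gamma .
$$

In the Bayesian formulation, $P(t>n)=(1-\pi_0)(1-\rho)^n$ for $n\ge0$, with fixed $\pi_0,\rho\in(0,1)$. The delay and the constraint are

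$$
\mathrm{ADD}(\tau;\mathbf a)=\mathbb E^{\mathbf a}[\tau-t\mid\tau\ge t],\qquad P(\tau<t)\le\alpha .
$$

Put $h=\log(p/s)$ and $H=sh$, with natural logarithms. Throughout, $p\to\infty$ and

$$
\frac{\log s}{\log p}\to\kappa\in[0,1),\qquad \frac{\log m}{\log p}\to\nu>1,\qquad \nu\ne1+\kappa .\tag{2}
$$

The ratio $\log\gamma/H$, or $|\log\alpha|/H$, stays bounded away from zero and infinity. Memory enters the results through

$$
\beta=\min\Big\{1,\max\Big\{0,\frac{\nu-2\kappa}{1-\kappa}\Big\}\Big\}.
$$

If $\beta<1$, then $m\le s^2e^{(\beta+o(1))h}$, with equality when $\beta>0$.

## III. The Screen-and-Search Algorithm

### A. The Delay Formula

Fix $\mathbf a\in\mathcal A$, and label its nonzero entries $a_1,a_2,\dots$ in order of decreasing magnitude. Let $\theta=\|\mathbf a\|^2$, and let $\theta(A)=\sum_{l\in A}a_l^2$ for a set $A$ of labels. For $u\ge0$, define a listed set $L(u)$ and a found set $F(u)$ by

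$$
v(u)=\theta-\theta(F(u)),\qquad \lambda(u)=\int_0^u\frac{du'}{1+v(u')},\qquad L(u)=\{l:\lambda(u)a_l^2\ge2(1-\beta)h\},\tag{3}
$$

$$
G_u(A)=\frac12\int_0^u\log\frac{1+\theta}{1+\theta-\theta(A\cap L(u'))}\,du',\tag{4}
$$

$$
F(u)=\text{the longest initial segment }A\subseteq L(u)\text{ that maximizes }G_u(A)-\beta h|A|.\tag{5}
$$

The gain of a longer segment over a shorter one is nondecreasing in $u$. Hence $F$, like $L$, increases. The two sets have at most $2s$ jumps in total, and (3)–(5) determine these jumps one after another.

Here $v$ is the energy not yet found, and $\lambda a_l^2$ is the signal-to-noise ratio of the $l$th componentwise statistic. The quantity $G_u(A)$ is the evidence for $A$ in the stored columns, and $\beta h$ is the cost of naming one listed coordinate. The total evidence against the pre-change model is

$$
\Phi_{\mathbf a}(u)=\frac12\int_0^u\big[\theta-\log(1+v(u'))\big]\,du'.\tag{6}
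$$

Its slope is nondecreasing and lies between $\mu_0(\theta):=\frac12[\theta-\log(1+\theta)]$ and $\theta/2$.

We record three facts for later use. Among sets of a given size, an initial segment maximizes every $\theta(A\cap L(u'))$. Therefore, for every set $A$,

$$
G_u(A)-\beta h|A\cap L(u)|\le G_u(F(u))-\beta h|F(u)|.\tag{7}
$$

Label $l$ is listed by time $2(1-\beta)(1+\theta)h/a_l^2$. Thus, for disjoint $A$ and $A'$,

$$
\begin{aligned}
G_u(A\cup A')-G_u(A')&=-\frac12\int_0^u\log\Big(1-\frac{\theta(A\cap L(u'))}{1+\theta-\theta(A'\cap L(u'))}\Big)du'\\
&\ge\frac{u\,\theta(A)}{2(1+\theta)}-(1-\beta)h|A|.
\end{aligned}\tag{8}
$$

Taking $A=\{l\}$ and $A'=F(u)$ in (8), and using (7), gives

$$
a_l^2\le 2(1+\theta)h/u\qquad\text{for }l\notin F(u).\tag{9}
$$

### B. The Algorithm for the Non-Bayesian Setup

Fix $\eta\in(0,1)$, and divide time into blocks of length $k=\lceil\eta H\rceil$. A new copy of the following routine starts at every block boundary. It runs for $B$ blocks, where the constant $B$ is chosen in Appendix A. The data of its $b$th block are $\mathbf X_b\in\mathbb R^{k\times p}$ and $\mathbf y_b$. A set used as a subscript on a vector sets all other entries to zero.

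Initially $\hat{\mathbf a}_1=\mathbf 0$ and $\hat S_1=\emptyset$. The list $\mathcal L_1$ is empty if $\beta<1$, and contains all coordinates if $\beta=1$. For block $b$, the routine does the following.

1. **Accumulate.** With $\mathbf r_b=\mathbf y_b-\mathbf X_b\hat{\mathbf a}_b$, accumulate $\mathbf X_b^T\mathbf r_b$, $\|\mathbf r_b\|^2$ and $\|\mathbf y_b\|^2$. If $\beta>0$, also store $\mathbf y_b$ and the columns in $\mathcal L_b$.

2. **Screen.** Set $\tilde{\mathbf a}_b=\hat{\mathbf a}_b+\mathbf X_b^T\mathbf r_b/k$, $\omega_b=k^2/\|\mathbf r_b\|^2$, $\Lambda_b=\sum_{j\le b}\omega_j$ and $\mathbf Z_b=\Lambda_b^{-1/2}\sum_{j\le b}\omega_j\tilde{\mathbf a}_j$. Form $\mathcal L_{b+1}$ by adding to $\mathcal L_b$ all $i$ with
$$Z_{b,i}^2\ge2(1-\beta)(1+\eta/2)h.$$
If $\beta<1$, discard the copy when its list exceeds $s+se^{(\beta-(1-\beta)\eta/4)h}$ entries.

3. **Search.** If $\beta=0$, set $\hat S_{b+1}=\mathcal L_{b+1}$. Otherwise, let $\hat S_{b+1}$ be the support of a minimizer of
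$$\sum_{j\le b}\frac k2\log\|\mathbf y_j-\mathbf X_j\mathbf a'_{\mathcal L_j}\|^2+\beta h\|\mathbf a'\|_0 .\tag{10}$$
The minimum is over $s$-sparse $\mathbf a'$ supported in $\mathcal L_b$, with $\|\mathbf a'\|^2\le\theta_1$ and entries in $(h\sqrt s)^{-1}\mathbb Z$.

4. **Update and score.** Set $\hat{\mathbf a}_{b+1}=(\tilde{\mathbf a}_b)_{\hat S_b}$. With $\mathcal V=\{1+i/h:\ i\in\mathbb Z,\ 0\le i\le(\theta_1+1)h\}$, compute
$$\ell_b=\max_{\varsigma\in\mathcal V}\Big\{\frac{\|\mathbf y_b\|^2}2-\frac{\|\mathbf r_b\|^2}{2\varsigma}-\frac k2\log\varsigma\Big\}.$$

The algorithm stops when the score $\ell_1+\dots+\ell_b$ of some copy reaches $\log(2\gamma B|\mathcal V|^B)+1$.

**Theorem III.1.** *Under the assumptions of Section II, define $n_\gamma(\mathbf a)$ by $\Phi_{\mathbf a}(n_\gamma(\mathbf a))=\log\gamma$. The following hold uniformly over $\mathbf a\in\mathcal A$.*

*(a) With $\eta\to0$ slowly enough, the algorithm is an $m$-bit procedure $\tau^*$ that satisfies $\mathbb E_\infty[\tau^*]\ge\gamma$ and*

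$$\mathrm{WADD}(\tau^*;\mathbf a)\le(1+o(1))\,n_\gamma(\mathbf a).$$

*(b) Every $m$-bit procedure $\tau$ with $\mathbb E_\infty[\tau]\ge\gamma$ satisfies*

$$\max_{\mathbf a'\sim\mathbf a}\mathrm{WADD}(\tau;\mathbf a')\ge(1-o(1))\,n_\gamma(\mathbf a).$$

*Proof:* See Appendix A. ∎

The procedure in (b) may know all the nonzero values, so adapting to them costs nothing at first order. The theorem also shows that the minimax delay over any permutation-invariant subset of $\mathcal A$ is $(1+o(1))\sup n_\gamma(\mathbf a)$, the supremum being over that subset.

**Corollary III.2.** *Suppose $\mathbf a$ has $s$ nonzero entries of equal magnitude and energy $\theta$. Put $u_{\rm eq}=2(1-\beta)(1+\theta)/\theta+2\beta/\log(1+\theta)$. Then*

$$
n_\gamma(\mathbf a)=\min\Big\{\frac{\log\gamma}{\mu_0(\theta)},\ \frac{2\log\gamma+u_{\rm eq}H\log(1+\theta)}{\theta}\Big\}.
$$

Since $u_{\rm eq}$ strictly decreases with $\beta$, less memory gives a strictly longer delay whenever the second term is the minimum. The first term is the asymptotic delay of a CUSUM test that ignores $\mathbf x_n$ and looks for a change in the variance of $y_n$ [2]. The next result says when this test is first-order minimax.

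**Corollary III.3.** *Suppose $\kappa>0$, $\theta_0=\theta_1=\theta$ and $\log\gamma/H\to c$. Put*

$$
u_*=\frac{2\beta}{-\log\big(1-\beta\theta/(1+\theta)\big)},
$$

*with $u_*=2(1+\theta)/\theta$ when $\beta=0$. The minimax WADD of $m$-bit procedures over $\mathcal A$ is $(1+o(1))\log\gamma/\mu_0(\theta)$ if $c\le\mu_0(\theta)u_*$. Otherwise it is smaller by a constant factor. Moreover, $u_*>u_{\rm eq}$ for $0<\beta<1$.*

*Proof of both corollaries:* See Appendix C. ∎

### C. The Algorithm for the Bayesian Setup

Only the threshold changes. After its $b$th block, a copy compares its score with

$$
x_b=|\log\alpha|-bk\,|\log(1-\rho)|+\log(B|\mathcal V|^B/\rho)+1.\tag{11}
$$

**Theorem III.4.** *Under the assumptions of Section II, define $n_\alpha(\mathbf a)$ as the solution $u$ of*

$$\Phi_{\mathbf a}(u)+u\,|\log(1-\rho)|=|\log\alpha|.$$

*Both parts of Theorem III.1 hold with ADD in place of WADD, $n_\alpha$ in place of $n_\gamma$, and the constraint $P(\tau<t)\le\alpha$.*

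*Proof:* See Appendix B. ∎

### D. Implementation and Discussion

Every stored real number is rounded to a multiple of $p^{-10}$. A copy is discarded if such a number exceeds $p^{10}$ in absolute value. For fixed $\eta$, the $B$ active copies use $O(p\log p)$ bits, apart from the stored columns.

When $\beta>0$, the stored columns need $O(H|\mathcal L|\log p)$ bits, where $|\mathcal L|$ is the largest permitted list size. For $0<\beta<1$, this is $o(m)$ because of the cap on the list. For $\beta=1$, it is $o(m)$ because $\nu>1+\kappa$.

When $\beta=0$, there is no search. For fixed $\eta$, the algorithm then needs $O(p)$ operations per sample, and its delay is within a factor $1+O(\eta)$ of the optimum. It is a parallel-sum procedure applied to residuals. When $\beta>0$, the search (10) is exhaustive, and we make no claim of efficiency.

## IV. Numerical Examples

Table I evaluates the formulas for $\theta=1$ and $\log\gamma=H$. No simulation is involved. In the two-level change, half of the $s$ entries have $a_l^2=1.5/s$ and half have $a_l^2=0.5/s$. For $\kappa=3/4$, the rows correspond to $1<\nu\le3/2$, $\nu=13/8$ and $\nu>7/4$.

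**TABLE I. Optimal delays and thresholds**

| $\beta$ | $n_\gamma/H$, equal magnitudes | $n_\gamma/H$, two levels | $u_{\rm eq}$ | $u_*$ |
|---|---|---|---|---|
| 0 | 4.773 | 4.188 | 4.000 | 4.000 |
| 1/2 | 4.386 | 4.025 | 3.443 | 3.476 |
| 1 | 4.000 | 3.862 | 2.885 | 2.885 |

For comparison, the variance CUSUM needs about $6.518H$ samples, and an observer who knows $\mathbf a$ needs about $2H$.

## V. Conclusion

For isotropic Gaussian designs in the regime of Section II, we have determined the first-order cost of limited memory for every shape of sparse change. Componentwise screening, followed by a joint search over the columns that fit in memory, is optimal. Correlated designs, memory exponents $\nu\le1$, and the running time needed when $\beta>0$ are not addressed here.

## Appendix A: Proof of Theorem III.1

We argue along arbitrary sequences $\mathbf a\in\mathcal A$, which gives uniformity. Constants $C$ do not depend on $p$ or $\eta$. Terms $O(\cdot)$ and $o(\cdot)$ may depend on $\eta$. We write $D$ for relative entropy and use the Donsker–Varadhan inequality

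$$\mathbb E_Pf\le D(P\|Q)+\log\mathbb E_Qe^f.$$

The proof rests on two lemmas. For the first, put $B_0=\lceil3\theta_1\rceil+4$ and $u_b=(b-B_0)k/(1+\eta)$. For $u\le0$, set $L(u)=F(u)=\emptyset$, $v(u)=\theta$ and $\lambda(u)=\Phi_{\mathbf a}(u)=0$.

**Lemma A.1.** *Fix $\eta$ and $B$, and let $b\le B$. If there is no change, the score of a copy after block $b$ reaches $x$ with probability at most $|\mathcal V|^Be^{1-x}$. If a copy starts after the change, then with probability $1-o(1)$ it is not discarded and this score is at least $\Phi_{\mathbf a}(u_{b-1})-o(H)$.*

For the second lemma, reserve $s$ disjoint *sections* of $N=\lfloor p/s\rfloor$ coordinates. Let $\pi$ be the prior that puts $a_l$ at a uniform position in section $l$, independently over $l$. An *$m$-bit test* starts from a state independent of the change and the samples, updates it as in Section II, and decides from its final state.

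**Lemma A.2.** *Let $n=O(H)$. If an $m$-bit test on $n$ samples has power bounded away from zero under $\pi$, then its size is at least $\exp\{-\Phi_{\mathbf a}(n)-o(H)\}$.*

We first deduce the theorem. Note that $n_\gamma(\mathbf a)\asymp H$ uniformly.

For (a), choose $B$ so that $u_{B-1}\ge\sup_{\mathcal A}n_\gamma+\eta H$. Without a change, each copy raises an alarm with probability at most $1/(2\gamma)$. Hence $P_\infty(\tau^*\le n)\le n/(2\gamma)$, which gives $\mathbb E_\infty[\tau^*]\ge\gamma$.

Now take the first $b$ with $u_{b-1}\ge n_\gamma(\mathbf a)+\eta H$. A copy started after the change raises an alarm within $bk\le n_\gamma(\mathbf a)+C\eta H$ samples with probability $1-o(1)$. Copies started $bk$ samples apart give independent attempts. Thus $\mathrm{WADD}\le k+bk/(1-o(1))$. A diagonal argument in $\eta$ proves (a).

For (b), let $n=\lfloor(1-\varepsilon)n_\gamma(\mathbf a)\rfloor$. As in [3], some $t$ satisfies $P_\infty(\tau\ge t)>0$ and $P_\infty(\tau<t+n\mid\tau\ge t)\le n/\gamma$. Otherwise $P_\infty(\tau>jn)<(1-n/\gamma)^j$ for all $j\ge1$, and $\mathbb E_\infty[\tau]<\gamma$.

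Conditioned on $\tau\ge t$, the event $\{\tau<t+n\}$ is a test with $m+1$ bits and size at most $n/\gamma$. Since $\log\gamma-\Phi_{\mathbf a}(n)$ is of order $H$, Lemma A.2 shows that its power under $\pi$ tends to zero. The average conditional delay is therefore at least $(1-o(1))n$. Letting $\varepsilon\to0$ proves (b).

### A. Proof of Lemma A.1

For each $\varsigma$, the expression defining $\ell_b$ is a log-likelihood ratio against the pre-change model, with a coefficient chosen before the block. So $e^{\ell_b}$ has conditional mean at most $|\mathcal V|$ when there is no change. Rounding changes the score by less than one. Markov's inequality gives the first claim.

Now let the copy start after the change. Let $S$ be the support of $\mathbf a$, identified with the set of labels. Put $\mathbf d_b=\mathbf a-\hat{\mathbf a}_b$ and $e_b=\|\mathbf d_b\|^2$. All statements below hold with probability $1-o(1)$.

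*Screening.* Given the past and $\mathbf r_b$, the vector $\mathbf X_b^T\mathbf r_b/\|\mathbf r_b\|$ is Gaussian. Its mean is $\|\mathbf r_b\|\mathbf d_b/(1+e_b)$, and its covariance is $\mathbf I-\mathbf d_b\mathbf d_b^T/(1+e_b)$. Also $\|\mathbf r_b\|^2/(1+e_b)$ is $\chi^2_k$. Hence

$$
\tilde{\mathbf a}_b=\mathbf a+\omega_b^{-1/2}(\boldsymbol\zeta_b+\mathbf w_b),\qquad \omega_b=\frac{(1+o(1))k}{1+e_b},
$$

where $\boldsymbol\zeta_b$ is standard Gaussian and independent of the past, and $\|\mathbf w_b\|=O_P(1)$. The set $\hat S_b$ is chosen before block $b$ and has at most $2s=o(k)$ elements. By induction, $e_b\le\theta+o(1)$ and

$$
e_{b+1}=\theta(S\setminus\hat S_b)+o(1).\tag{12}
$$

Put $\chi_i^2=\sum_{j\le B}\zeta_{j,i}^2$, a chi-squared variable with $B$ degrees of freedom. By Cauchy–Schwarz,

$$|Z_{b,i}-\sqrt{\Lambda_b}\,a_i|\le\chi_i+h^{1/4}\quad\text{for all }b,i.$$

When $\beta<1$, the chi-squared tail bound shows that at most $se^{(\beta-(1-\beta)\eta/2+o(1))h}$ coordinates outside $S$ are listed. So the cap is not exceeded. The exceptional set $E=\{l\in S:\chi_l>h^{1/4}\}$ has $\theta(E)=o(1)$.

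*Search.* Let $\beta>0$, and consider the search that produces $\hat S_b$. Write a candidate as $\mathbf a'=\mathbf a'_S+\mathbf a''$. For $j<b$, let $\mathbf r'_j=\mathbf y_j-\mathbf X_j\mathbf a'_{S\cap\mathcal L_j}$. Let $\varphi_j$ be its angle with $\mathbf X_j\mathbf a''_{\mathcal L_j}$, taken to be a right angle if that vector vanishes. The $j$th squared norm in (10) is at least $\|\mathbf r_j'\|^2\sin^2\varphi_j$.

Describe a candidate by its values on $S$ and by the values and positions of $\mathbf a''$ among the listed coordinates outside $S$, ordered by time of entry. For a fixed description, $\mathbf a'_{\mathcal L_j}$ is determined before block $j$. Given the past, and the noise and support columns of block $j$, the variable $\sin^2\varphi_j$ is either $1$ or $\mathrm{Beta}(\frac{k-1}2,\frac12)$. Hence $(\sin\varphi_j)^{-(k-2)}$ has conditional mean at most $C\sqrt k$.

The list has at most $2se^{\beta h}$ entries, and each support carries at most $(Ch)^s$ grid points. So there are at most $e^{i\beta h+o(H)}$ descriptions with $\|\mathbf a''\|_0=i$. A union bound gives, for all candidates,

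$$
-k\sum_{j<b}\log\sin\varphi_j\le\beta h\|\mathbf a''\|_0+o(H).\tag{13}
$$

The Gaussian matrix formed by the support columns and the noise of a block has $k$ rows and $o(k)$ columns. Its singular values are therefore $(1+o(1))\sqrt k$. This gives $\|\mathbf r_j'\|^2=(1+o(1))k(1+\|\mathbf a-\mathbf a'_{S\cap\mathcal L_j}\|^2)$, uniformly over candidates. Define

$$
\hat G(J)=\sum_{j<b}\frac k2\log\frac{1+\theta}{1+\theta-\theta(J\cap\mathcal L_j)}.
$$

Up to a common constant and an error $o(H)$, the criterion of a candidate is thus at least $\beta h|J|-\hat G(J)$, where $J=S\cap\operatorname{supp}\mathbf a'$. Rounding $\mathbf a_J$ toward zero to the grid attains this value. Consequently,

$$
\hat J=S\cap\hat S_b\ \text{ maximizes }\ \hat G(J)-\beta h|J|\ \text{ over }J\subseteq S\cap\mathcal L_{b-1},\text{ up to }o(H).\tag{14}
$$

No stored number overflows, and (13) shows that all norms in (10) exceed one. Rounding therefore affects only the error terms above.

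*Induction.* We prove that

$$
L(u_{b+1})\setminus E\subseteq\mathcal L_b,\qquad \theta(F(u_b)\setminus\hat S_b)=o(1).\tag{15}
$$

This is trivial for $b<B_0$. Let $b\ge B_0$, and assume (15) for smaller indices. By (12), $e_j\le v(u_{j-1})+o(1)$ for $j<b$. The first $B_0-1$ blocks contribute at least $(3-o(1))k$ to $\Lambda_{b-1}$, and $v$ is nonincreasing. Hence

$$
\Lambda_{b-1}\ge(1-o(1))\big[3k+(1+\eta)\lambda(u_{b-2})\big]\ge(1+\eta-o(1))\lambda(u_{b+1}).
$$

If $\beta<1$, every label in $L(u_{b+1})\setminus E$ therefore passes the screening threshold. If $\beta=1$, it is already listed. This proves the first half of (15). It also proves the second half when $\beta=0$, since then $F=L$.

Let $\beta>0$. The case $b=B_0$ is trivial, so assume $u_b>0$. Put $F=F(u_b)$, $A=F\setminus(\hat J\cup E)$ and $\Delta=G_{u_b}(F)-G_{u_b}(F\setminus A)$. Then $A\subseteq\mathcal L_{b-1}$, and (7) gives $\Delta\ge\beta h|A|$.

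Compare block $j$ with the interval $[u_j,u_{j+1}]$ in (8). We have $\mathcal L_j\supseteq L(u_{j+1})\setminus E$, $\hat J\supseteq F\setminus(A\cup E)$ and $\theta(E)=o(1)$. Therefore

$$
\hat G(\hat J\cup A)-\hat G(\hat J)\ge(1+\eta)\Delta-o(H).
$$

By (14), the left side is at most $\beta h|A|+o(H)\le\Delta+o(H)$. So $\Delta=o(H)$ and $|A|=o(s)$. The inequality in (8) now gives $\theta(A)=o(1)$, which completes the induction.

Finally, $\ell_j=\frac k2[\theta-\log(1+e_j)]+o(H)$. Summing, and using $e_j\le v(u_{j-1})+o(1)$, proves the lemma. ∎

### B. Proof of Lemma A.2

Let the power be at least $\varepsilon_0$ and the size be $\alpha_0$. Average the quantity $\text{power}-\varepsilon_0\,\text{size}/(2\alpha_0)$ over the initial state, the randomization and the columns outside the occupied sections. Some fixed value of these gives power at least $\varepsilon_0/2$ and size at most $2\alpha_0/\varepsilon_0$. We may thus assume that the test is deterministic and sees only the occupied sections.

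From now on $\mathbf a$ is random with law $\pi$, and $P$ is the joint law of $\mathbf a$ and the data. A set of labels also denotes the corresponding sections. Fix $\eta\in(0,1)$. Let $\delta=\eta(1-\beta)/4$ if $\beta<1$, and $\delta=\eta/4$ if $\beta=1$. For the rest of this appendix, redefine

$$
k=\Big\lfloor\frac{\eta\delta H}{6(1+\theta_1)}\Big\rfloor,\qquad B=\lceil n/k\rceil,\qquad u_b=\eta H+(1+\eta)bk .
$$

Then $B=O(1)$. Pad the sample to $B$ blocks, and let $M^{(b)}$ be the state after block $b$. Write $F_b,L_b,v_b$ for the values of $F,L,v$ at $u_b$. Let $U_b$ and $O_b$ be the complements of $F_b$ and $L_b$. By (9),

$$
a_l^2=O(1/s)\quad\text{and}\quad ka_l^2\le\delta h/3\qquad\text{for }l\in U_b.\tag{16}
$$

Put $\mathbf y_b'=\mathbf y_b-\mathbf X_b\mathbf a_{F_b}$. Let $\boldsymbol\Pi_b$ be a function of $\mathbf y_b'$ whose $k-1$ rows form an orthonormal basis of $(\mathbf y_b')^\perp$. Split the unlisted columns into

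$$
\mathbf g_b=\mathbf X_{b,O_b}^T\mathbf y_b'/\|\mathbf y_b'\|,\qquad \mathbf W_b=\boldsymbol\Pi_b\mathbf X_{b,O_b}.
$$

Call $\Sigma_b=(\mathbf y_b',\mathbf X_{b,L_b},\mathbf g_b)$ the *summary* of the block. It contains all listed columns, but only componentwise statistics of the others.

Define a surrogate law $Q$ as follows. The vector $\mathbf a$ and the pairs $(\mathbf y_b',\mathbf X_{b,L_b})$ have their true law. Given these, the vectors

$$\mathbf g_b\sim\mathcal N\big(\|\mathbf y_b'\|\mathbf a_{O_b}/(1+v_b),\mathbf I\big)$$

are independent, and the $\mathbf W_b$ are independent standard Gaussian matrices. The test is run on the reassembled data. Let $K_b$ be the relative entropy of $P$ from $Q$ for the variables $(\mathbf a,\Sigma_1,\dots,\Sigma_b,M^{(1)},\dots,M^{(b)})$. Thus $K_0=0$. Put

$$\mathcal T_b=(\mathbf a_{F_b},\Sigma_1,\dots,\Sigma_{b-1},M^{(1)},\dots,M^{(b-1)}).$$

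For the analysis only, attach two further observations to block $b$:

$$
\mathbf y^{(2)}=\mathbf X_b\mathbf a_{L_b\cap U_b}+\boldsymbol\epsilon',\qquad \mathbf y^{(3)}=\sigma\mathbf z+\boldsymbol\epsilon'',\qquad\sigma^2=2(\beta+\delta)h .
$$

Here $\mathbf z$ is the indicator of the support within the sections $O_b$, and the noises are independent standard Gaussians. Let $\mathsf R_b$ be the law under which $\mathbf X_b$, $(\mathbf y_b',\mathbf y^{(2)})$ and $\mathbf y^{(3)}$ are independent, the first two with their true marginals and the last standard Gaussian.

**Lemma A.3.** *If $K_{b-1}=o(H)$, then $\mathbb E\,D(P_{\mathbf X_b,\mathbf y_b',\mathbf y^{(2)},\mathbf y^{(3)}\mid\mathcal T_b}\|\mathsf R_b)=o(H)$.*

**Lemma A.4.** *If $K_{b-1}=o(H)$, then $K_b=o(H)$.*

By induction, the conclusion of Lemma A.3 holds for every $b\le B$.

Construct two more laws, $R_1$ and $R_0$, step by step. Draw $\mathcal T_1$ from $P$. Given $\mathcal T_b$, draw a fresh block with standard Gaussian design. Its responses are $\mathbf x^T\mathbf a_{F_b}+\mathcal N(0,1+v_b)$ under $R_1$, and $\mathcal N(0,1)$ under $R_0$. Run the test to obtain $M^{(b)}$. Then complete $\mathcal T_{b+1}$ from its conditional law under $P$ given $(\mathcal T_b,M^{(b)})$.

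Under $R_0$, the states have their pre-change law. By the chain rule and Lemma A.3, the relative entropy of $P$ from $R_1$ for $\mathcal T_{B+1}$ is $o(H)$. The test rejects with $P$-probability bounded below, so it rejects with $R_1$-probability at least $e^{-o(H)}$.

On the space that includes the fresh blocks, $\log(dR_1/dR_0)$ is, under $R_1$, a sum of $Bk$ independent, uniformly subexponential variables. Its mean is

$$
\sum_{b\le B}\frac k2[\theta-\log(1+v_b)]\le\Phi_{\mathbf a}(u_{B+1})\le\Phi_{\mathbf a}(n)+C\eta H.
$$

By Bernstein's inequality, it exceeds its mean by $\eta H$ with probability $e^{-\Omega(H)}$. The size of the test is therefore at least $\exp\{-\Phi_{\mathbf a}(n)-C\eta H-o(H)\}$. Since $\eta$ is arbitrary, Lemma A.2 follows. ∎

### C. Proof of Lemma A.3

We drop the index $b$ and write $Y=(\mathbf X,\mathbf y',\mathbf y^{(2)},\mathbf y^{(3)})$. Extend the surrogate law of the first $b-1$ blocks by drawing $Y$ from its true law given $\mathbf a$. For $j<b$ and $J\subseteq U$, put

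$$
\mathbf w_j=\mathbf y_j-\mathbf X_j\mathbf a_{F\cap L_j},\qquad\varsigma_j(J)=1+\theta-\theta((F\cup J)\cap L_j).
$$

The vector $\mathbf w_j$ is a function of $\mathcal T$.

Let $\bar Q$ be the law of $\mathcal T$ obtained from $Q$ by two changes. First, $\mathbf w_j$ is $\mathcal N(\mathbf 0,\varsigma_j(\emptyset)\mathbf I)$ and independent of $\mathbf X_{j,L_j}$. Second, $\mathbf a_U$ is removed from the mean of $\mathbf g_j$.

Given $\mathbf a_F$ and the summaries, the states have the same law under $Q$ and $\bar Q$. So the states do not enter the likelihood ratio $\mathcal Z=dQ_{\mathcal T,Y}/d(\bar Q\otimes\mathsf R)$. The chain rule and data processing give

$$
\mathbb E\,D(P_{Y|\mathcal T}\|\mathsf R)\le D(P_{\mathcal T,Y}\|\bar Q\otimes\mathsf R)\le K_{b-1}+\mathbb E_P\log\mathcal Z.\tag{17}
$$

The ratio $\mathcal Z$ is an average over candidates for $\mathbf a_U$. Condition on $\mathbf a$, on its support columns, on all responses including $\mathbf y^{(2)}$, and on the support entries of $\mathbf y^{(3)}$. Under $P$, all remaining columns and entries are independent standard Gaussians. For a candidate that agrees with $\mathbf a$ exactly in the sections $J$, integrating them out gives $e^{\Psi_J}$, where

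$$
\begin{aligned}
\Psi_J={}&\sum_{j<b}\Big[\log\frac{\phi_{\varsigma_j(J)}(\mathbf w_j-\mathbf X_j\mathbf a_{J\cap L_j})}{\phi_{\varsigma_j(\emptyset)}(\mathbf w_j)}+\frac{\langle\mathbf y_j',\mathbf X_j\mathbf a_{J\cap O_j}\rangle}{1+v_j}-\frac{\|\mathbf y_j'\|^2\theta(J\cap O_j)}{2(1+v_j)^2}\Big]\\
&+\log\frac{\phi_{\mathbf C_J}(\mathbf y'-\mathbf X\mathbf a_J,\ \mathbf y^{(2)}-\mathbf X\mathbf a_{J\cap L})}{\phi_{\mathbf C_\emptyset}(\mathbf y',\mathbf y^{(2)})}+\sigma\langle\mathbf z_{J\cap O},\mathbf y^{(3)}\rangle-\frac{\sigma^2}2|J\cap O| .
\end{aligned}
$$

Here $\phi$ is the density of $k$ independent centered Gaussians with the indicated covariance, and

$$
\mathbf C_J=\mathbf I_2+\theta(O\setminus J)\begin{pmatrix}1&0\\0&0\end{pmatrix}+\theta((L\cap U)\setminus J)\begin{pmatrix}1&1\\1&1\end{pmatrix}.
$$

These candidates have total prior mass at most $N^{-|J|}$. By Jensen's inequality,

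$$
\mathbb E\log\mathcal Z\le s\log2+\mathbb E\max_J(\Psi_J-\mathbb E\Psi_J)+\max_J(\mathbb E\Psi_J-|J|\log N).\tag{18}
$$

Given $\mathbf a$, each $\Psi_J$ is a sum of $O(H)$ independent, uniformly subexponential variables and a Gaussian variable of variance $O(H)$. Its mean does not depend on the positions of $\mathbf a$. The middle term of (18) is thus $O(\sqrt{sH}+s)=o(H)$.

Since $\log\det\mathbf C_\emptyset-\log\det\mathbf C_J\le\operatorname{tr}(\mathbf C_\emptyset-\mathbf C_J)\le2\theta(J)$, we have

$$
\mathbb E\Psi_J\le\sum_{j<b}\frac k2\log\frac{\varsigma_j(\emptyset)}{\varsigma_j(J)}+\sum_{j<b}\frac{k\,\theta(J\cap O_j)}{2(1+v_j)}+k\theta(J)+(\beta+\delta)h|J\cap O| .
$$

The integrand in (8), with its minus sign, is nondecreasing in time, and $u_{j+1}-u_j=(1+\eta)k$. By (7), the first sum is therefore at most

$$
\frac{G_{u_b}(F\cup J)-G_{u_b}(F)}{1+\eta}\le\frac{\beta h|J\cap L|}{1+\eta}.
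$$

For $l\in J$, let $j_*$ be the last $j<b$ with $l\in O_j$, if there is one. The contribution of $l$ to the second sum is at most

$$
\frac{a_l^2\lambda(u_{j_*})}{2(1+\eta)}+\frac{ka_l^2}2\le\frac{(1-\beta)h}{1+\eta}+\frac{ka_l^2}2 .
$$

Now use (16) and $1/(1+\eta)\le1-\eta/2$. Every $l\in J$, whether in $L$ or in $O$, contributes at most $(1-\delta/2)h\le\log N$ in total. So the last term of (18) is nonpositive, and (17) proves the lemma. ∎

### D. Proof of Lemma A.4

We again drop the index $b$. If $O$ is empty, then $K_b=K_{b-1}$. So assume it is not, which implies $\beta<1$. Put $\vartheta=\theta(O)$ and $\mathbf c=\boldsymbol\Pi\mathbf X\mathbf a_{L\cap U}$, so that $\mathbb E\|\mathbf c\|^2\le k\theta_1$.

*Step 1: the chain rule.* Under $P$, given $(\mathbf a,\mathbf y',\mathbf X_L)$, the variables $\mathbf g$ and $\mathbf W$ are independent. The vector $\mathbf g$ is Gaussian with covariance $(\mathbf I+\mathbf a_O\mathbf a_O^T)^{-1}$ and mean

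$$
\frac{\langle\mathbf y'-\mathbf X\mathbf a_{L\cap U},\mathbf y'\rangle}{(1+\vartheta)\|\mathbf y'\|}\,\mathbf a_O .
$$

The vector $\mathbf y'-\mathbf X\mathbf a_{L\cap U}$ equals $(1+\vartheta)\mathbf y'/(1+v)$ plus independent isotropic Gaussian noise of bounded variance. Hence the expected conditional relative entropy of $\mathbf g$ from its surrogate law is $O(1)$.

With respect to the standard Gaussian law $\Gamma$, the matrix $\mathbf W$ has density

$$
f_{\mathbf a}(\mathbf W)=(1+\vartheta)^{(k-1)/2}\exp\Big\{\frac{\|\mathbf c\|^2}{2(1+\vartheta)}-\frac{\|\mathbf c+\mathbf W\mathbf a_O\|^2}2\Big\}.
$$

The new state $M$ is a function of $\mathcal C=(\mathcal T,\Sigma)$ and $\mathbf W$. Put $D_0=\mathbb E\,D(P_{\mathbf W|\mathcal C}\|\Gamma)$. The chain rule and data processing give

$$
K_b-K_{b-1}\le O(1)+I(\mathbf a;M\mid\mathcal C)+D_0.\tag{19}
$$

*Step 2: replicas.* Let $R=\lceil se^{(\beta+\delta/4)h}\rceil$. Draw $\mathbf a^1,\dots,\mathbf a^R$ independently from the posterior given $(\mathcal C,\mathbf W)$, and let $\mathbf c^i$ be the corresponding values of $\mathbf c$. Put $D_1=\mathbb E\log f_{\mathbf a}(\mathbf W)=O(k)$. Then $I(\mathbf a;\mathbf W\mid\mathcal C)=D_1-D_0$.

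Subadditivity of entropy, with $\mathrm{Ent}(M)\le m$, gives

$$
\begin{aligned}
R\,I(\mathbf a;M\mid\mathcal C)&\le m+R\,\mathrm{Ent}(\mathbf a\mid\mathcal C)-\mathrm{Ent}(\mathbf a^{1:R}\mid\mathcal C)\\
&=m+R(D_1-D_0)-I(\mathbf a^{1:R};\mathbf W\mid\mathcal C).
\end{aligned}
$$

Let $\Xi=\log\int\prod_if_{\mathbf a^i}\,d\Gamma$. By Donsker–Varadhan, $I(\mathbf a^{1:R};\mathbf W\mid\mathcal C)+D_0\ge RD_1-\mathbb E\Xi$. Since $D_0\le D_1$ and $m/R=o(H)$, we obtain

$$
I(\mathbf a;M\mid\mathcal C)+D_0\le\frac{m+D_1+\mathbb E\Xi}R=\frac{\mathbb E\Xi}R+o(H).\tag{20}
$$

We evaluate $\Xi$ one factor at a time. The probability measure proportional to $\prod_{j<i}f_{\mathbf a^j}\,d\Gamma$ is Gaussian with independent rows. Each row has covariance

$$\Big(\mathbf I+\sum_{j<i}\mathbf a_O^j(\mathbf a_O^j)^T\Big)^{-1}=:\mathbf I-\mathbf P.$$

The mean matrix $\mathbf T$ minimizes $\|\mathbf T\|_F^2+\sum_{j<i}\|\mathbf c^j+\mathbf T\mathbf a_O^j\|^2$. The rank of $\mathbf P$ is less than $R$, and $\mathbf T$ does at least as well as the zero matrix. Hence

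$$
\mathbf 0\preceq\mathbf P\preceq\mathbf I,\qquad\|\mathbf P\|_F^2\le R,\qquad\mathbb E\|\mathbf T\|_F^2\le Rk\theta_1 .\tag{21}
$$

By exchangeability, we may take $\mathbf a^i$ to be the true $\mathbf a$. With $\vartheta'=\vartheta-\mathbf a_O^T\mathbf P\mathbf a_O\ge0$, the $i$th increment of $\Xi$ is

$$
\frac{k-1}2\log\frac{1+\vartheta}{1+\vartheta'}+\frac{\|\mathbf c\|^2}{2(1+\vartheta)}-\frac{\|\mathbf c+\mathbf T\mathbf a_O\|^2}{2(1+\vartheta')}
\le\frac k2\,\mathbf a_O^T\mathbf P\mathbf a_O+\frac{\|\mathbf c\|^2-\|\mathbf c+\mathbf T\mathbf a_O\|^2}{2(1+\vartheta)}.\tag{22}
$$

It remains to bound the mean of (22) by $o(H)$, uniformly in $i$. Put $\mathcal G=(\mathcal T,\mathbf X,\mathbf y',\mathbf P,\mathbf T)$. Given $(\mathcal T,\mathbf X,\mathbf y')$, the pair $(\mathbf P,\mathbf T)$ is independent of $(\mathbf a,\mathbf y^{(2)},\mathbf y^{(3)})$. So Lemma A.3 gives

$$
\mathbb E\,D\big(P_{\mathbf y^{(2)},\mathbf y^{(3)}|\mathcal G}\,\big\|\,\mathsf R_{\mathbf y^{(2)},\mathbf y^{(3)}|\mathbf y'}\big)=o(H).\tag{23}
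$$

*Step 3: large columns miss the support.* Stack $\mathbf P$ and $\mathbf T/\sqrt k$ into one matrix $\mathbf A$. Call a coordinate *heavy* if its column in $\mathbf A$ has squared norm above $1/h$. Call a section *hit* if its support coordinate is heavy. We claim that the expected number of hit sections is $o(s)$.

By (21), the expected number of heavy coordinates is $O(hR)$. So in expectation only $o(s)$ sections contain more than $e^{(\beta+\delta/2)h}$ of them. Among the remaining sections, let $N_1$ count those in which $\mathbf y^{(3)}$ is at least $\sigma$ at some heavy coordinate.

Under the reference law in (23), these events are independent and have probability at most $e^{-\delta h/2}$. Donsker–Varadhan gives

$$(\delta h/2)\,\mathbb EN_1\le o(H)+s\log2,$$

so $\mathbb EN_1=o(s)$. Under $P$, each remaining hit section is counted with probability at least $1/2$. This proves the claim.

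*Step 4: a small subsample determines $\mathbf A\mathbf a_O$.* Fix $q\in(0,1)$. Let $J_1$ be the set of hit sections. Form $J_2$ by selecting each other section of $O$ independently with probability $q$. Let $\mathcal D$ consist of $\mathcal G$, the sets $J_1,J_2$, and the support positions in these sections. The added data have entropy at most $qH+o(H)$.

The vector $\boldsymbol\xi=\mathbf A\mathbf a_{J_1}+q^{-1}\mathbf A\mathbf a_{J_2}$ is determined by $\mathcal D$. Computing the variance of the random selection gives

$$
\mathbb E\|\mathbf A\mathbf a_O-\boldsymbol\xi\|^2\le\theta_1/(qh)=o(1).\tag{24}
$$

Write $\boldsymbol\xi_P$ and $\boldsymbol\xi_T$ for the two parts of $\boldsymbol\xi$.

Replacing $\mathcal G$ by $\mathcal D$ increases (23) by at most $qH+o(H)$. A law with mean $\mathbf b$ has relative entropy at least $\|\mathbf b\|^2/(2\varsigma)$ from $\mathcal N(\mathbf 0,\varsigma\mathbf I)$. Apply this to $\mathbf y^{(3)}$ and to $\boldsymbol\Pi\mathbf y^{(2)}$. Under the reference law, both are centered and isotropic, with variance at most $1+\theta_1$. Their true conditional means are $\sigma\,\mathbb E[\mathbf z\mid\mathcal D]$ and $\mathbb E[\mathbf c\mid\mathcal D]$. Using (16), we get

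$$
\mathbb E\big\|\mathbb E[\mathbf a_O\mid\mathcal D]\big\|^2\le O(q)+o(1),\qquad\mathbb E\big\|\mathbb E[\mathbf c\mid\mathcal D]\big\|^2\le O(qH)+o(H).\tag{25}
$$

By (21) and (24), $\mathbb E\|\boldsymbol\xi_P\|^2\le\theta_1+o(1)$. Therefore

$$
\mathbb E\,\mathbf a_O^T\mathbf P\mathbf a_O=\mathbb E\big\langle\boldsymbol\xi_P,\mathbb E[\mathbf a_O\mid\mathcal D]\big\rangle+o(1)\le O(\sqrt q)+o(1).
$$

Since conditional expectation is the best predictor in $L^2$,

$$
\|\mathbf c+\mathbf T\mathbf a_O\|_{L^2}\ge\|\mathbf c+\sqrt k\,\boldsymbol\xi_T\|_{L^2}-o(\sqrt k)\ge\big\|\mathbf c-\mathbb E[\mathbf c\mid\mathcal D]\big\|_{L^2}-o(\sqrt k).
$$

With (25), this gives $\mathbb E\|\mathbf c\|^2-\mathbb E\|\mathbf c+\mathbf T\mathbf a_O\|^2\le O(qH)+o(H)$.

The mean of (22) is thus at most $O(\sqrt q\,H)+o(H)$. Letting $q\to0$, and using (19) and (20), proves the lemma. ∎

## Appendix B: Proof of Theorem III.4

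Put $d=|\log(1-\rho)|$. Consider an alarm after block $b$ of a copy started after $j$ samples. It is false only if $t>j+bk$. Lemma A.1 and (11) give

$$
P(\tau^*<t)\le\sum_{j\ge0}\sum_{b\le B}e^{-d(j+bk)}|\mathcal V|^Be^{1-x_b}=\alpha .
$$

Choose $B$ so that $u_{B-1}\ge\sup_{\mathcal A}n_\alpha+\eta H$, with $u_b$ as in Lemma A.1. Take the first $b$ with $u_{b-1}\ge n_\alpha(\mathbf a)+\eta H$. Since $bk\ge u_{b-1}$, a copy started after the change reaches $x_b$ with probability $1-o(1)$. The argument of Appendix A bounds the conditional delay by $n_\alpha(\mathbf a)+C\eta H$, for every change-point and every history. This proves the upper bound.

For the lower bound, every feasible $\tau$ satisfies $P_\infty(\tau\le j)P(t>j)\le\alpha$ for all $j$. Let $n=\lfloor(1-\varepsilon)n_\alpha(\mathbf a)\rfloor$, and fix a change-point $t_0\ge1$. The value $t_0=0$ gives the same data as $t_0=1$. On the $n$ samples starting at $t_0$, the event $\{\tau<t_0+n\}$ is a test with $m+1$ bits. Its size is at most

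$$
\frac{\alpha e^{d(t_0+n)}}{1-\pi_0}\le\exp\{-\Phi_{\mathbf a}(n)-\Omega(H)\}.
$$

By Lemma A.2, its power under $\pi$ tends to zero. So for every fixed $t_1$, the $\pi$-average of $\mathbb E(\tau-t)^+$ is at least $(P(t\le t_1)-o(1))n$. Since $\mathrm{ADD}\ge\mathbb E(\tau-t)^+$, letting $t_1\to\infty$ and $\varepsilon\to0$ completes the proof. ∎

## Appendix C: Proofs of the Corollaries

### A. Proof of Corollary III.2

All labels are listed together, at time $2(1-\beta)(1+\theta)H/\theta$. The objective in (5) is convex in $|A|$. Hence $F$ jumps from empty to full, and it does so at time $u_{\rm eq}H$. Therefore

$$\Phi_{\mathbf a}(u)=\max\big\{u\mu_0(\theta),\ \tfrac12[u\theta-u_{\rm eq}H\log(1+\theta)]\big\}.$$

Solving $\Phi_{\mathbf a}(u)=\log\gamma$ gives the formula. ∎

### B. Proof of Corollary III.3

Put $\psi(z)=(1-\beta)(1+\theta)+\beta(1+z)$, so that $\int_0^\theta dz/\psi(z)=2/u_*$. Let $V_l=\sum_{i>l}a_i^2$, and let $t_l$ be the time at which $l$ is listed. Then

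$$
G_u(\{1,\dots,j\})-\beta hj=\sum_{l\le j}\Big[\frac{(u-t_l)^+}2\log\frac{1+V_{l-1}}{1+V_l}-\beta h\Big].\tag{26}
$$

*A change of which nothing is found before $(u_*-o(1))H$.* Define $\mathbf a$ by

$$\int_{V_l}^\theta\frac{dz}{\psi(z)}=\frac{2l}{su_*},\qquad0\le l\le s.$$

Then $a_l^2=(2+O(1/s))\psi(V_l)/(su_*)$. These values decay exponentially in $l$ when $\beta>0$. While $F$ is empty, labels are listed at the times $t_l=2(1-\beta)(1+\theta)h/a_l^2$. For $u\le(1-\varepsilon)u_*H$ and large $p$,

$$(u-t_l)a_l^2/2\le\beta h(1+V_l)-\varepsilon h/2 .$$

If $\beta=0$, nothing is listed. If $\beta>0$, every summand in (26) is negative. In both cases $F(u)$ stays empty. Hence $n_\gamma(\mathbf a)=(1-o(1))\log\gamma/\mu_0(\theta)$ when $c\le\mu_0(\theta)u_*$. Every change has $n_\gamma\le\log\gamma/\mu_0(\theta)$, so the first claim follows.

*Every change is partly found after $u_*H$.* Let $\mathbf a\in\mathcal A$ be arbitrary, and let $u=u'H$ with $u'>u_*$ fixed. Put $g_l=(1+V_{l-1})/\psi(V_{l-1})$. These weights are positive and nonincreasing, with $g_1=1$. Since $t_l\le2(1-\beta)(1+\theta)h/a_l^2$, the $l$th summand in (26) is at least

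$$
w_l=\frac{ua_l^2}{2(1+V_{l-1})}-\frac h{g_l}.
$$

By (7), every partial sum of the $w_l$ is at most $G_u(F(u))\le u\,\theta(F(u))/2$. Abel summation gives

$$
\frac u2\,\theta(F(u))\ge\sum_lg_lw_l\ge\frac u2\sum_l\frac{a_l^2}{\psi(V_{l-1})}-H\ge\frac u2\Big(\frac2{u_*}-\theta a_1^2\Big)-H,
$$

where the last step uses that $1/\psi$ is $1$-Lipschitz. By (9), $a_1^2\le\theta(F(u))+O(1/s)$. It follows that $\theta(F(u))$ is bounded away from zero, uniformly in $\mathbf a$.

If $c>\mu_0(\theta)u_*$, choose $u'<c/\mu_0(\theta)$. After time $u'H$, the slope of every $\Phi_{\mathbf a}$ exceeds $\mu_0(\theta)$ by a fixed amount. This proves the second claim.

Finally,

$$
u_*=\frac{2(1+\theta)}\theta\int_0^1\Big(1-\frac{\beta\theta}{1+\theta}\Big)^x\,dx
$$

is strictly concave in $\beta$, and $u_{\rm eq}$ is its chord between $\beta=0$ and $\beta=1$. Hence $u_*>u_{\rm eq}$ for $0<\beta<1$. ∎
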